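# Time-Bounded Model Checking Is Undecidable for a Partially Dephased Quantum Walk on the Line with One Absorbing Site

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Mei, Guan and Yu showed that, under Schanuel's conjecture, time-bounded signal temporal logic (STL) is decidable over finite-dimensional quantum continuous-time Markov chains. Their running example is a coined open quantum walk with an absorbing site. We prove unconditionally that their theorem fails for such walks on the infinite line once the direction of motion is partially dephased. There are a fixed coin, of large finite dimension, and a fixed initial state with the following property. At every dephasing strength strictly between none and complete, it is undecidable, given $n$, whether site $n$ is more likely than site $-n$ at time $1$. For algebraic data, the same question becomes decidable if the dephasing is absent, if it is complete, or if no site is absorbing.

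## 1 Introduction

A quantum particle in contact with a memoryless environment evolves by the Lindblad equation. Xu, Mei, Guan and Yu [1] made this equation a model for verification, the quantum continuous-time Markov chain (QCTMC). Assuming Schanuel's conjecture, they decided time-bounded STL over finite-dimensional QCTMCs. As in the work of Chonev, Ouaknine and Worrell [2], the method rests on the signals being exponential polynomials. Later papers treat continuous stochastic logic [3], repeated reachability [4], and discrete-time walks with absorbing ends [5], again in finite dimension.

The running example of [1] is a coined walk on four sites, one of which is absorbing. Its simplest infinite relative is the walk on the line, which still has a finite description. Classical walks of this shape are quasi-birth–death processes, for which model checking algorithms exist [6]. On the quantum side, exact formulas are known for the noiseless walk with an absorbing site [7], and for the walk with a dephased coin and no absorbing site [8]. One might therefore expect the theorem of [1] to extend to the line, perhaps under a stronger transcendence conjecture.

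We show that it does not. Well-known undecidability results for finite quantum systems [9, 10, 11] ask about arbitrarily long words of actions or measurement outcomes. Here there is a single trajectory, observed at a single time. Moreover, the walker has only one counter, its position, and it is absorbed when that counter reaches zero. We know of no earlier undecidability result for such walks.

This paper makes three contributions. The parameter $\gamma\in[0,1]$ is the fraction of coherence between the two directions that survives a step.

1. We construct one coin and one initial state for which the formulas $\Diamond^{[0,1]}(x_n>x_{-n})$ and $\Diamond^{[1,1]}(x_n>x_{-n})$ are undecidable for every $0<\gamma<1$ (Theorem 14). Arbitrarily weak noise suffices. The coin has large finite dimension.
2. We obtain variants with a fixed formula and a varying entrance, and with the family of all finite truncations (Corollaries 15 and 16). The latter shows that the theorem of [1] does not extend to checking all lengths of a path at once.
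3. We show that both partial dephasing and absorption are needed. For algebraic data with $\gamma\in\{0,1\}$, or with no absorbing site, comparisons at rational times are decidable. Under a conjecture of Fischler and Rivoal, so are all formulas without nested until operators (Theorem 18).

The reduction stores two counters in the ket and bra positions of the density operator. It uses Minsky's two-counter encoding [12], and our test for the absorbing site adapts the interaction-free measurement of Elitzur and Vaidman [13]. Dividing two counters between two one-counter devices is a classical idea, but there the devices read a common input word. Here the ket and the bra have no input, and the new step is to make them communicate through the noise (Lemma 10). The third contribution assembles known tools, chiefly an algorithm of Adamczewski and Rivoal [14].

**Organisation.** Section 2 collects background, and Section 3 defines the walk and shows how to program its coin. Section 4 simulates counter programs. Section 5 proves undecidability, Section 6 treats the decidable cases, and Section 7 concludes.

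## 2 Preliminaries

### 2.1 QCTMCs and Signal Temporal Logic

A QCTMC lives on $\mathcal C\otimes\mathcal H$, where $\mathcal C$ has an orthonormal basis $\{|s\rangle:s\in S\}$ of classical states and $\mathcal H$ has finite dimension. With zero Hamiltonian and Lindblad operators $\mathbf L_j$, its state obeys
$$\rho'=\sum_j\Big(\mathbf L_j\rho\mathbf L_j^\dagger-\tfrac12\mathbf L_j^\dagger\mathbf L_j\rho-\tfrac12\rho\,\mathbf L_j^\dagger\mathbf L_j\Big).\tag{1}$$
The *signals* are $x_s(t)=\operatorname{tr}(\mathbf P_s\rho(t))$, where $\mathbf P_s=|s\rangle\langle s|\otimes I$. In [1] the set $S$ is finite. We take $S=\mathbb Z$ and bounded operators $\mathbf L_j$, so (1) still has a unique solution.

STL formulas are given by
$$\phi::=p(\mathbf x)\in\mathbb I\mid\neg\phi\mid\phi_1\wedge\phi_2\mid\phi_1\,\mathrm U^{\mathcal I}\phi_2 .$$
Here $p$ is a rational polynomial in finitely many signals, $\mathbb I$ is a rational interval, and $\mathcal I$ is a bounded rational time interval. The until formula holds at time $t$ if, for some $t'\in\mathcal I$, $\phi_2$ holds at $t+t'$ and $\phi_1$ holds throughout $[t,t+t')$. Put $\Diamond^{\mathcal I}\phi=\mathtt{true}\,\mathrm U^{\mathcal I}\phi$ and $\Box^{\mathcal I}\phi=\neg\Diamond^{\mathcal I}\neg\phi$. Model checking asks whether a formula holds at time $0$.

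### 2.2 Number Theory

This subsection is used only in Section 6.

A power series over $\overline{\mathbb Q}$ is *D-finite* if it satisfies a nonzero linear differential equation with polynomial coefficients. It is presented by such an equation and enough initial coefficients, and equality of presented series is decidable. D-finite series are effectively closed under sums, products, coefficientwise products and integration. Algebraic series and diagonals of rational power series are effectively D-finite. See [15, Chapter 6] and [16].

An *E-function* is a D-finite series $\sum_k a_kt^k/k!$ such that the Galois conjugates of $a_k$, and the common denominator of $a_0,\dots,a_k$, grow at most exponentially. E-functions form a ring closed under integration from $0$.

**Theorem 1** (Adamczewski–Rivoal [14, Theorem 2]). *There is an algorithm that decides whether a given E-function $f$ is a polynomial. If it is not, the algorithm lists the finitely many algebraic $\alpha$ with $f(\alpha)$ algebraic, together with the values $f(\alpha)$.*

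**Theorem 2** (André [17]). *Every E-function satisfies an equation $t^my^{(m)}+\sum_{k<m}t^kq_k(t)y^{(k)}=0$ with $q_k\in\overline{\mathbb Q}[t]$.*

**Conjecture 3** (from Fischler–Rivoal [18, Conjecture 1.4]). *Every nonzero E-function is a finite product $\prod_j g_j^{\,j}$, where the $g_j$ are E-functions with only simple zeros and no two of them share a zero.*

## 3 Open Quantum Walk on the Line

Let $\mathcal H$ have a distinguished qubit with basis $|\mathsf R\rangle,|\mathsf L\rangle$, the *direction*. Write $\Pi_{\mathsf R},\Pi_{\mathsf L}$ for the corresponding projectors, $Z=\Pi_{\mathsf R}-\Pi_{\mathsf L}$, and $F$ for the operator that swaps the directions.

**Definition 4.** Given a unitary *coin* $C$ on $\mathcal H$ and $\gamma\in[0,1]$, put
$$\mathbf L=\sum_{n\ne0}\big(|n+1\rangle\langle n|\otimes\Pi_{\mathsf R}C+|n-1\rangle\langle n|\otimes\Pi_{\mathsf L}C\big).$$
The walk $\mathfrak W(C,\gamma)$ is the QCTMC with Lindblad operators $\sqrt{(1+\gamma)/2}\;\mathbf L$ and $\sqrt{(1-\gamma)/2}\;Z\mathbf L$. Its initial state is supported on finitely many nonzero sites. Site $0$ is the *exit*.

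Thus the particle tosses its coin and moves at rate one until it is absorbed. After each step its direction is measured with probability $1-\gamma$, which is the noise studied in [8]. The example of [1] has this form on a square, with $\gamma=1$.

Let $\mathbf P=I-\mathbf P_0$, and define
$$\mathcal T(\sigma)=\sum_{\varepsilon,\varepsilon'\in\{\mathsf R,\mathsf L\}}\gamma^{[\varepsilon\neq\varepsilon']}\;\mathbf P\,\Pi_\varepsilon\mathbf L\,\sigma\,\mathbf L^\dagger\Pi_{\varepsilon'}\mathbf P,\tag{2}$$
where $[\cdot]$ is $1$ or $0$ according as its argument is true or false, and $0^0=1$.

**Lemma 5.** *The part of the state outside the exit is*
$$\mathbf P\rho(t)\mathbf P=e^{-t}\sum_{k\ge0}\frac{t^k}{k!}\,\mathcal T^k(\rho(0)).\tag{3}$$

*Proof.* We have $\mathbf L^\dagger\mathbf L=\mathbf P$ and $\mathbf L\mathbf P=\mathbf L$. Multiplying (1) by $\mathbf P$ on both sides therefore gives $\sigma'=\mathcal T(\sigma)-\sigma$ for $\sigma=\mathbf P\rho\mathbf P$. ∎

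We will describe coins in a more convenient language. A *route* is a word $w\in\{\mathsf R,\mathsf L\}^\ell$. Let $w(j)$ be its displacement after $j$ letters, and let $d_j(w,w')$ be the Hamming distance between the first $j$ letters of two routes.

A *move* on a finite-dimensional *register* $\mathcal G$ is a family $(G_w)$ of pairwise orthogonal projectors that sum to $I$, indexed by routes of a common length. We say that the range of $G_w$ *follows* $w$. By definition, the first $j$ steps of the move send $|m\rangle\langle m'|\otimes A$, with $m,m'\ge1$, to
$$\sum_{w,w'}\gamma^{d_j(w,w')}\,|m+w(j)\rangle\langle m'+w'(j)|\otimes G_wAG_{w'}.\tag{4}$$
The sum omits every pair in which either route has reached site $0$ within these $j$ steps.

**Lemma 6.** *Fix a finite sequence of moves with entries in $\mathbb Q(i)$. There are a coin $C$ and isometries $J_k:\mathcal G\to\mathcal H$, with entries in $\mathbb Q(i)$ and independent of $\gamma$, such that*
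$$\mathcal T^k(J_0\sigma J_0^\dagger)=J_k\sigma_kJ_k^\dagger\qquad(k\ge0).$$
*Here $\sigma$ is any operator supported on finitely many positive sites, and $\sigma_k$ results from $\sigma$ by $k$ steps of the sequence, repeated periodically.*

*Proof.* Let $M$ be the total length of the moves, and read step numbers modulo $M$. If step $k$ is the $j$-th step of a move $(G_w)$, let $D_k$ be the sum of those $G_w$ for which the $j$-th letter of $w$ is $\mathsf L$. Then $V_k=I\otimes(I-D_k)+F\otimes D_k$ is a unitary involution on $\mathbb C^2\otimes\mathcal G$. On $\mathcal H=\mathbb C^2\otimes\mathcal G\otimes\mathbb C^M$, set
$$C=\sum_{k\bmod M}V_{k+1}V_k\otimes|k+1\rangle\langle k|,\qquad J_k\xi=V_k(|\mathsf R\rangle\otimes\xi)\otimes|k\rangle .$$
Then $C$ is unitary, and
$$\Pi_{\mathsf L}CJ_{k-1}=J_kD_k,\qquad \Pi_{\mathsf R}CJ_{k-1}=J_k(I-D_k).$$
By (2), step $k$ acts on a term $G_wAG_{w'}$ by moving the ket according to the $j$-th letter of $w$ and the bra according to that of $w'$. It multiplies the term by $\gamma$ if these letters differ, and deletes the term if either position becomes $0$. This gives (4). ∎

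Call $n\mapsto\operatorname{tr}(\mathbf P_n\sigma)$ the *profile* of $\sigma$. The isometries $J_k$ preserve profiles, so we may work with moves alone.

## 4 Simulating Counter Programs

Throughout this section $0<\gamma<1$ and $g=\gamma^2$.

### 4.1 Counter Programs

**Definition 7.** A *configuration* $(q,c_1,c_2)$ consists of a label $q$ from a finite set $Q$ and two counters in $\mathbb N$. A *program* is a finite list of the following commands, executed cyclically forever.

- $\mathsf{add}(a,u_1,u_2)$, with $u_i\in\{-1,0,1\}$: if $q=a$, add $u_i$ to $c_i$ for $i=1,2$.
- $\mathsf{jump}(a,i,b)$, with $a\ne b$: if $q=a$ and $c_i=0$, set $q$ to $b$.
- $\mathsf{show}(a)$: if $q=a$ and $c_1=c_2$, *emit* the common value.

We consider only runs in which no counter becomes negative.

Fix a $\Sigma_1$-complete set $K\subseteq\{2,3,\dots\}$.

**Lemma 8.** *There is a program that, started in $(q_0,0,0)$, emits exactly the numbers $2^{e-1}$ with $e\in K$.*

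*Proof.* Let $e_0,e_1,\dots$ be a computable enumeration of $K$ without repetitions. The map $e_j\mapsto e_{j+1}$ is partial computable. Hence there is a register machine, with increments and conditional decrements, that starts with empty registers and visits a distinguished idle instruction exactly with the contents $(e_0,0,\dots,0)$, $(e_1,0,\dots,0)$, and so on.

Following [12], encode the contents $(r_1,r_2,\dots)$ by $N=2^{r_1}3^{r_2}\cdots$. Every instruction $\iota$ then has a modulus $k$ and acts as follows: if $N=kN'+r$ with $0\le r<k$, replace $N$ by $k_rN'+s_r$ and go to $\iota_r$. With $p$ the prime of the register concerned, the parameters are:

- increment: $k=1$ and $(k_0,s_0)=(p,0)$;
- conditional decrement: $k=p$, $(k_0,s_0)=(1,0)$, and $(k_r,s_r)=(p,r)$ for $r>0$;
- idle: $k=1$ and $(k_0,s_0)=(1,0)$.

Our program has one contiguous block of commands for each label, all guarded by that label. So a block repeats until one of its jumps fires, and the new block is then entered at its first command. The blocks are as follows.

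- $q_0$: increment $c_1$; if $c_2=0$, jump to $A_\iota$ for the first instruction $\iota$.
- $A_\iota$: for $r=0,\dots,k-1$ in turn, (if $c_1=0$, jump to $B_{\iota,r}$; decrement $c_1$); then increment $c_2$.
- $B_{\iota,r}$: add $s_r$ to $c_1$; if $c_2=0$, jump to $A_{\iota_r}$; add $k_r-s_r$ to $c_1$; decrement $c_2$.

From $(A_\iota,N,0)$ the run reaches $(B_{\iota,r},0,N')$ and then $(A_{\iota_r},k_rN'+s_r,0)$. Finally, append $\mathsf{show}$ to the block $A_\iota$ of the idle instruction. Entered with $N=2^e$, it inspects the pairs $(N-j,j)$ for $1\le j\le N$, and so emits only $2^{e-1}$. ∎

### 4.2 Storing the Counters

Take the register $\mathcal G=\mathbb C^2\otimes\mathbb C^Q\otimes\mathbb C^2$. Its factors are a *tag* with values $1,2$, a label, and an *ancilla* with values $0,1$. Encode $\kappa=(q,c_1,c_2)$ by the Hermitian operator
$$\Delta(\kappa)=|2c_1+1\rangle\langle2c_2+1|\otimes|1,q,0\rangle\langle2,q,0|\;+\;\text{adjoint}.$$
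A sequence of moves *implements* a command if, whenever the command takes $\kappa$ to $\kappa'$, the moves take $\Delta(\kappa)$ to a positive multiple of $\Delta(\kappa')$. It is *silent* if, starting from any $\Delta(\kappa)$, the profile is zero after every step.

We call the subspace with tag $i$ *party $i$*. A move that commutes with the tag can be specified separately for the two parties. Sequences of such moves are silent, because the ket and the bra keep different tags. Since (4) commutes with taking adjoints, it suffices to follow either summand of $\Delta(\kappa)$.

**Lemma 9.** *Every $\mathsf{add}$ command has a silent implementation.*

*Proof.* On label $a$, party $i$ follows $\mathsf{RR}$, $\mathsf{RL}$ or $\mathsf{LL}$ according as $u_i$ is $1$, $0$ or $-1$. On other labels it follows $\mathsf{RL}$. No route reaches $0$, as the counters stay nonnegative. The factor in (4) is a power of $\gamma$. ∎

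### 4.3 Testing for Zero

The remaining commands use four routes, each of which returns to its starting site.

| Route | Word | Displacements |
|---|---|---|
| $w_0$ | $\mathsf{LRRRLL}$ | $-1,0,1,2,1,0$ |
| $w_1$ | $\mathsf{RLRRLL}$ | $1,0,1,2,1,0$ |
| $w_2$ | $\mathsf{RRLRLL}$ | $1,2,1,2,1,0$ |
| $w_3$ | $\mathsf{RRRLLL}$ | $1,2,3,2,1,0$ |

Any two of them are at Hamming distance $2$. A completed move therefore gives the factor $1$ to equal routes and $g$ to different routes. Starting from site $2c+1$, only $w_0$ can reach the exit, and it does so exactly when $c=0$.

Fix $i\in\{1,2\}$, and follow the summand that has party $i$ in the ket. For a projector $E$ on label and ancilla, define the move $\mathsf{probe}(E)$ as follows. Party $i$ follows $w_1$ on the range of $E$ and $w_0$ on its kernel, while the other party follows $w_3$. By (4), this move multiplies the operator by $g$. If $c_i=0$, it also applies $E$ to the ket. If $c_i>0$, it has no other effect.

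A probe acts only on the party that is next to the exit. The next lemma reaches the other party too, however far away it is.

**Lemma 10.** *For each projector $\Lambda$ on $\mathbb C^Q$ there are four moves, commuting with the tag and independent of $\gamma$, with the following effect. Let party $i$ be at site $2c_i+1$ with label vector $\xi$. Let the other party be at any positive site with label vector $\eta$, and let both ancillas be $|0\rangle$.*

- *If $c_i>0$, the operator is multiplied by $g^4$.*
- *If $c_i=0$, it is multiplied by $g^3(g-1)/4$, and $(\xi,\eta)$ becomes $(\Lambda\xi,\Lambda\eta)$.*

*Proof.* With $|\pm\rangle=(|0\rangle\pm|1\rangle)/\sqrt2$, the moves are:

1. $\mathsf{probe}(\Lambda\otimes|+\rangle\langle+|)$.
2. Party $i$ follows $w_3$ on ancilla $0$ and $w_1$ on ancilla $1$. The other party follows $w_1$ on the range of $\Lambda$ and $w_2$ on its kernel.
3. $\mathsf{probe}(I\otimes|-\rangle\langle-|)$.
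4. $\mathsf{probe}(I\otimes|0\rangle\langle0|)$.

The three probes contribute the factor $g^3$. If $c_i>0$, party $i$ keeps ancilla $0$. In move 2 it then follows $w_3$, which differs from both routes of the other party. So move 2 is multiplication by $g$.

Suppose $c_i=0$. After move 1, party $i$ holds $\Lambda\xi\otimes\frac12(|0\rangle+|1\rangle)$. Write $\eta=\Lambda\eta+(I-\Lambda)\eta$. Move 2 turns the ancilla of party $i$ into
$$\tfrac12(g|0\rangle+|1\rangle)\ \text{ in the term with }\Lambda\eta,\qquad \tfrac g2(|0\rangle+|1\rangle)\ \text{ in the term with }(I-\Lambda)\eta .$$
Move 3 annihilates the second vector and sends the first to $\frac{g-1}4(|0\rangle-|1\rangle)$. Move 4 leaves $\frac{g-1}4|0\rangle$. ∎

The factor $g^3(g-1)/4$ vanishes exactly for $\gamma\in\{0,1\}$, the two values treated in Section 6.

**Lemma 11.** *Every $\mathsf{jump}$ command has a silent implementation.*

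*Proof.* For $\mathsf{jump}(a,i,b)$, apply Lemma 10 first with
$$\Lambda_1=I-\tfrac12(|a\rangle-|b\rangle)(\langle a|-\langle b|)$$
and then with $\Lambda_2=I-|a\rangle\langle a|$. If $c_i>0$, the effect is multiplication by $g^8$. If $c_i=0$, the operator is multiplied by $g^6(g-1)^2/16>0$, and both labels are transformed by $\Lambda_2\Lambda_1$. This map sends $|a\rangle$ and $|b\rangle$ to $\frac12|b\rangle$ and fixes every other label. ∎

### 4.4 Emitting a Value

**Lemma 12.** *Every $\mathsf{show}$ command has an implementation whose profile, starting from $\Delta(\kappa)$, is zero after every step, with one exception. If the command emits $c$, the profile after the second step is $+1$ at site $2c+1$, is $-1$ at site $2c+3$, and is zero elsewhere.*

*Proof.* Let $X,Y$ be the Pauli matrices on the tag, and put $X_\pm=(I\pm X)/2$ and $Y_\pm=(I\pm Y)/2$. We implement $\mathsf{show}(a)$ by two moves. In both, labels other than $a$ follow $w_3$, which is silent and changes nothing. On label $a$, the ranges of $X_+$ and $X_-$ follow $w_1$ and $w_2$ in the first move. The ranges of $Y_+$ and $Y_-$ do the same in the second.

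Let the label be $a$. By (4), the first move fixes $X$ and multiplies $Y$ by $g$. The second fixes $Y$ and multiplies $X$ by $g$. Since $|1\rangle\langle2|$ is a linear combination of $X$ and $Y$, together they multiply $\Delta(\kappa)$ by $g$.

Only terms of (4) with $w=w'$ contribute to a profile, because $\operatorname{tr}(G_wAG_{w'})=0$ otherwise. These terms preserve $m-m'$, so all profiles vanish if $c_1\ne c_2$. If $c_1=c_2=c$, then
$$\Delta(\kappa)=|2c+1\rangle\langle2c+1|\otimes X\otimes|a,0\rangle\langle a,0|.\tag{5}$$
As $\operatorname{tr}(X_\pm X)=\pm1$, step $j$ of the first move gives $+1$ at $2c+1+w_1(j)$ and $-1$ at $2c+1+w_2(j)$. By the table, these cancel unless $j=2$. The second move contributes nothing, since $\operatorname{tr}(Y_\pm X)=0$. ∎

## 5 Undecidability of STL Formulas

The operator $\Delta(\kappa)$ is not a state. When the counters are equal, however, it is a difference of two states, and we can run one on each side of the exit.

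**Lemma 13.** *For every program there is a coin with entries in $\mathbb Q(i)$ such that the following holds. For each starting configuration $(q,c,c)$ there is an initial state over $\mathbb Q(i)$, supported on the sites $\pm(2c+1)$, such that for all $0<\gamma<1$ and $n\ge1$,*
$$x_n(t)-x_{-n}(t)=\frac{e^{-t}}2\sum_j\lambda_j\frac{t^{k_j}}{k_j!}\big([n=2v_j+1]-[n=2v_j+3]\big).\tag{6}$$
*Here $v_1,v_2,\dots$ are the emitted values, $k_1<k_2<\cdots$, and each $\lambda_j=\lambda_j(\gamma)$ is positive. The initial coin states do not depend on $c$.*

*Proof.* Concatenate the implementations of the commands. Their projectors have entries in $\mathbb Q(i)$ and do not depend on $\gamma$. Let $C$ and $J_0$ come from Lemma 6, and define the states
$$\sigma_\pm=|2c+1\rangle\langle2c+1|\otimes J_0\big(X_\pm\otimes|q,0\rangle\langle q,0|\big)J_0^\dagger .$$
By (5), $\sigma_+-\sigma_-=J_0\Delta(q,c,c)J_0^\dagger$.

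The reflection $R=\sum_n|{-n}\rangle\langle n|\otimes F$ conjugates the walk with coin $C$ to the walk with coin $FCF$. Add one qubit to the coin space and take
$$\widetilde C=C\otimes|0\rangle\langle0|+FCF\otimes|1\rangle\langle1|,\qquad
\rho(0)=\tfrac12\sigma_+\otimes|0\rangle\langle0|+\tfrac12R\sigma_-R\otimes|1\rangle\langle1| .$$
Neither summand can cross the exit. By (3), with $\mathcal T$ belonging to $C$,
$$x_n(t)-x_{-n}(t)=\frac{e^{-t}}2\sum_k\frac{t^k}{k!}\operatorname{tr}\big(\mathbf P_n\mathcal T^k(\sigma_+-\sigma_-)\big).$$
By Lemmas 9, 11 and 12, the operator at the start of each command is a positive multiple of the encoding of the current configuration. The same lemmas give every intermediate profile, and (6) follows. ∎

**Example.** Run the program $\mathsf{jump}(a,1,b);\mathsf{show}(b)$ from $(a,0,0)$. Each jump takes $48$ steps and has factor $\lambda=g^6(1-g)^2/64$. Each show takes $12$ steps and has factor $g$. Hence
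$$x_1(t)-x_{-1}(t)=\frac{e^{-t}}2\sum_{j\ge0}\lambda^{j+1}g^j\frac{t^{60j+50}}{(60j+50)!}.$$
For $t>0$ this is positive under partial dephasing, and it tends to zero as $\gamma$ tends to $0$ or $1$.

We can now prove the main result.

**Theorem 14.** *There are a coin $C$ and an initial state on the sites $\pm1$, both with entries in $\mathbb Q(i)$, such that the following holds in $\mathfrak W(C,\gamma)$ for every $0<\gamma<1$, every $e\ge2$ and $n=2^e+1$.*

- *If $e\in K$, then $x_n(t)>x_{-n}(t)$ for all $t>0$.*
- *If $e\notin K$, then $x_n(t)=x_{-n}(t)$ for all $t\ge0$.*

*Hence, for each fixed $0<\gamma<1$, each of the following formulas is undecidable with $n$ as the only input:*
$$\Diamond^{[0,1]}(x_n>x_{-n}),\qquad\Diamond^{[1,1]}(x_n>x_{-n}),\qquad\Box^{[0,1]}(x_n=x_{-n}).$$

*Proof.* Apply Lemma 13 to the program of Lemma 8. All emitted values are even, so negative terms occur in (6) only at sites congruent to $3$ modulo $4$. The site $n=2^e+1$ is congruent to $1$. It receives a positive term exactly when $2^{e-1}$ is emitted, that is, when $e\in K$. ∎

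The theorem concerns exact comparison, as in [1]. Truncating (3) approximates the signals to any desired precision.

**Corollary 15.** *There are a coin and two coin states over $\mathbb Q(i)$ with the following property. For each $0<\gamma<1$ it is undecidable, given $m\ge1$, whether $\Diamond^{[0,1]}(x_1>x_{-1})$ holds when the walk starts with equal probability at $m$ in the first state and at $-m$ in the second.*

*Proof.* Use the blocks of Lemma 8, without $\mathsf{show}$, for a register machine that halts on $(e,0,\dots,0)$ exactly when $e\in K$. Start from $(q_0,2^{e-1},2^{e-1})$, and let block $q_0$ transfer $c_2$ into $c_1$ before entering the first instruction. Let the block of the halting instruction empty $c_1$ and jump to a block consisting of $\mathsf{show}$ alone. The program emits only the value $0$, and does so exactly when $e\in K$. Apply (6) with $n=1$ and entrances $\pm m=\pm(2^e+1)$. ∎

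Let $\mathfrak W_N(C,\gamma)$ be the walk on $\{-N,\dots,N\}$ in which $0$ and $\pm N$ are absorbing. For algebraic $C$ and $\gamma$, this is a QCTMC exactly as in [1].

**Corollary 16.** *There are a coin $C$ and an initial state over $\mathbb Q(i)$ such that, for each algebraic $0<\gamma<1$, it is undecidable, given $n$, whether all $\mathfrak W_N(C,\gamma)$ with $N>n$ satisfy $\Box^{[0,1]}(x_n=x_{-n})$.*

*Proof.* Lemmas 5 and 6 remain valid with the additional absorbing sites. In the construction for Theorem 14, precede each command by the silent move in which the whole register follows $w_3$. If one party is within distance $3$ of site $N$, this move annihilates the encoding. Otherwise the move has no effect and the command runs as on the line, since no command takes a party more than three sites to the right.

So (6) holds for $n<N$, with the sum restricted to an initial segment of the emissions. Each emission is included once $N$ is large enough. For $n=2^e+1$, some truncation therefore violates the formula exactly when $e\in K$. ∎

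## 6 Checking the Remaining Cases

In this section $C$, $\gamma$ and $\rho(0)$ are algebraic and form part of the input. The walk *without exit* is obtained by including $n=0$ in the sum defining $\mathbf L$. For it, (2) and (3) hold with $\mathbf P=I$.

**Lemma 17.** *If $\gamma\in\{0,1\}$, or if there is no exit, then every signal is an E-function with a computable presentation.*

*Proof.* For a nonabsorbing site $n$, consider the matrix $B_n(k)=\langle n|\mathcal T^k(\rho(0))|n\rangle$. Each entry of $\mathcal T(\sigma)$ is a combination of boundedly many entries of $\sigma$, with coefficients from a finite set of algebraic numbers. So the entries of $B_n(k)$ are computable, and their conjugates and denominators grow at most exponentially. By (3), it suffices to show that $\sum_kB_n(k)z^k$ is effectively D-finite. The exit is then covered by integrating
$$x_0'=\operatorname{tr}\big(\Pi_{\mathsf L}C\langle1|\rho|1\rangle C^\dagger\big)+\operatorname{tr}\big(\Pi_{\mathsf R}C\langle-1|\rho|{-1}\rangle C^\dagger\big).$$

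Suppose there is an exit. By symmetry, take $n\ge1$. For matrices $A_{\mathsf R},A_{\mathsf L}$ with algebraic entries, let $\Gamma_{nm}$ be the sum of $z^\ell A_{\varepsilon_\ell}\cdots A_{\varepsilon_1}$ over all routes $\varepsilon_1\cdots\varepsilon_\ell$ from $m\ge1$ to $n$ that avoid $0$. Put $\Gamma=\Gamma_{11}$. Decomposing at the first return, and at the lowest site visited, gives
$$\Gamma=I+z^2\,\Gamma A_{\mathsf L}\Gamma A_{\mathsf R},\qquad
\Gamma_{nm}=\sum_{h=1}^{\min(m,n)}(z\Gamma A_{\mathsf R})^{n-h}\,\Gamma\,(zA_{\mathsf L}\Gamma)^{m-h}.$$
The first system has identity Jacobian in $\Gamma$ at $(z,\Gamma)=(0,I)$. This point therefore lies on a unique irreducible component of the solution set, which is a curve. Elimination on that component yields algebraic equations for the entries of $\Gamma$, and hence for those of $\Gamma_{nm}$.

If $\gamma=1$, then $\mathcal T(\sigma)=W\sigma W^\dagger$ with $W=\mathbf P\mathbf L$. The blocks $\langle n|W^k|m\rangle$ are the coefficients of $\Gamma_{nm}$ for $A_\varepsilon=\Pi_\varepsilon C$. Each entry of $B_n$ is thus a finite linear combination of coefficientwise products of algebraic series.

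If $\gamma=0$, the diagonal blocks evolve on their own. We use $\Gamma_{nm}$ with $A_\varepsilon$ the matrix of the map $B\mapsto\Pi_\varepsilon CBC^\dagger\Pi_\varepsilon$.

If there is no exit, represent $\sigma$ by $\hat\sigma=\sum u^mv^{m'}\langle m|\sigma|m'\rangle$. Then $\mathcal T$ acts as $(uv)^{-1}T(u,v)$ for a polynomial matrix $T$. So $B_n(k)$ is the coefficient of $u^{n+k}v^{n+k}z^k$ in $(I-zT)^{-1}\widehat{\rho(0)}$. After multiplication by a monomial, these coefficients form a shifted diagonal of a rational power series. ∎

**Theorem 18.** *Consider walks with algebraic data that have $\gamma\in\{0,1\}$ or have no exit.*

1. *Boolean combinations of formulas $\Diamond^{[\tau,\tau]}(p(\mathbf x)\in\mathbb I)$ and $\Box^{\mathcal I}(p(\mathbf x)=0)$ are decidable.*
2. *Under Conjecture 3, all STL formulas without nested until operators are decidable.*

*Proof.* By Lemma 17, $f(t)=p(\mathbf x(t))-r$ is a presented E-function for each rational $r$. We can test whether it is identically zero. By (3), we can also evaluate it to any precision on any complex disc.

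(1) If $\mathcal I$ has more than one point, $f$ vanishes on $\mathcal I$ exactly when $f\equiv0$. It remains to find the sign of $f(\tau)$ when $f\not\equiv0$. At least one of $f$ and $e^tf$ is not a polynomial, so Theorem 1 decides whether $f(\tau)=0$. If not, numerical evaluation gives the sign.

(2) Let $[0,T]$ contain all time intervals of the formula. List the nonzero functions $f$ that arise from its atomic propositions, with $r$ a finite endpoint of $\mathbb I$. Add $t$, $t-T$, and $t-\tau$ for each endpoint $\tau$ of a time interval. Let $\varphi$ be the product of the list. As no until operators are nested, truth at time $0$ is determined by the ordered table of signs of the listed functions at and between the zeros of $\varphi$ in $[0,T]$.

Every power series solution $\sum y_kt^k$ of an equation as in Theorem 2 is entire and effectively computable. Indeed, its recurrence gives $|y_k|\le(b/k)\max_{1\le j\le s}|y_{k-j}|$ for $k\ge k_0$, with computable $b,s,k_0$. We search, by dovetailing, for the following certificate:

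- finitely many such solutions $g_j$ with $\varphi=\prod_jg_j^{\,j}$;
- a finite cover of $[0,T]$ by open discs, with rational real centres and rational radii, such that $\prod_jg_j$ has no zero on their boundaries and at most one zero in each disc, counted with multiplicity, and such that the discs containing a zero are pairwise disjoint.

The identity is decidable, and a valid cover is recognised by the argument principle. Conjecture 3 and Theorem 2 ensure that a certificate exists.

Each disc contains at most one distinct zero of $\varphi$. That zero is real, because $\varphi$ is real on the real axis. The argument principle tells which listed functions vanish there. Evaluation at rational points between consecutive zeros completes the table. ∎

Part 1 covers the second and third formulas of Theorem 14, and part 2 covers the first.

## 7 Concluding Remarks

We have located a limit of exact time-bounded model checking for QCTMCs. For coined walks on the line with an absorbing site, algebraic data and arbitrary finite coin dimension, comparing two position probabilities at time $1$ is decidable if and only if $\gamma\in\{0,1\}$. In between, the exit supplies a zero test and the noise carries its result between ket and bra.

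Three questions remain open.

- What is the least coin dimension that gives undecidability? Our proof says nothing about the two-dimensional Hadamard coin.
- Does undecidability persist when the only signal is the exit probability $x_0$?
- Is STL with nested until operators decidable for $\gamma\in\{0,1\}$, under a natural conjecture on E-functions?
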